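# Why Imitate if You Know the Game?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schlag [1994] derives proportional imitation for a randomly matched individual who does not know the game and wants an improving rule, one that lowers her expected payoff in no state of a finite population of any size. We tell her the game. In a nondegenerate game, all her improving rules are still imitating if and only if the actions of her own type that appear in a sample are always simultaneous best replies to some mixed strategy. Suppose that she samples one agent of her own type and sees at most $m+1$ opponents, where $m$ is the number of opponent actions. Then in almost every such game the improving rules are exactly the proportional ones, with rates that may depend on the pair of actions. With $m+2$ observed opponents this is false. Finally, let the payoffs be drawn independently from a fixed density with support $[0,1]$, and let $m$ be large relative to the logarithm of the number of her own actions. With one sampled agent and at most $m+1$ observed opponents, knowing the game then raises her expected improvement, with high probability, by a factor of at most $1+\varepsilon$.

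JEL classification numbers: C72, C73.

Keywords: random matching, imitation, value of information, neighborly games, Diophantine approximation.

## 0. Introduction

Imitation is commonly explained by ignorance. Someone who does not understand her situation copies those who do well, and one expects her to stop once she can compute the consequences of her actions. We examine this explanation in the model of Schlag [1994].

In that model two finite populations are randomly matched to play a game. An individual observes the action and payoff of one other agent of her type. She looks for an *improving* rule, one whose expected gain is nonnegative for every game, population size and state. Schlag shows that such a rule never adopts an unobserved action, and that its net probability of switching is proportional to the observed payoff difference.

Both proofs work by varying the game. An unobserved action is avoided because there is a game in which it is bad. Proportionality solves a functional equation whose variables are the payoffs. Neither argument applies to an individual who knows the payoff matrix. Schlag considers such an individual in one example (his section 3.2) and finds that playing a best reply to her sample is not improving. This leaves the question of which rules are.

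Q: "Must she still imitate?"

A: "In most large games, yes."

Q: "Can she at least imitate more effectively?"

A: "In those games, with one agent to copy, hardly at all, as long as the number of opponents she sees exceeds the number of their actions by at most one."

We now state the results more carefully. The individual has $n$ actions and her opponents have $m$. She knows the game but not the population size. She sees the actions of $k$ agents of her own type, herself included, and of $s$ opponents. Schlag's example has $k=s=2$.

Call the game *$k$-neighborly* if any $k$ or fewer of her actions are simultaneous best replies to some mixed strategy. In a nondegenerate game this is necessary and sufficient for all improving rules to be imitating, whatever the value of $s$ (theorem 1).

For $k=2$ we determine how she imitates. In Lebesgue almost every 2-neighborly game and for $s\le m+1$, the improving rules are exactly the proportional ones (theorem 4). So a single game imposes the form that Schlag obtains from the class of all games. Knowledge allows her only to raise the rate for each pair of actions, and maximal rates give the best rules (theorem 5).

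The number $m+1$ is sharp in almost every such game. From $s=m+2$ on there are improving rules that beat every proportional rule in some state. As $s\to\infty$ she can imitate almost as well as if she observed expected payoffs (theorem 6). The threshold has an arithmetic origin. Matching in a finite population is sampling without replacement, which gives a nonlinear rule a small bias at states where two actions are tied. Whether this bias ever causes a loss depends on how closely a finite population can approach a tie.

Finally, random games with independent bounded payoffs are $k$-neighborly with high probability once $m$ exceeds a constant multiple of $k\log(en/k)$. In these games, for $k=2$ and $s\le m+1$, Schlag's uninformed rule is within a factor $1+\varepsilon$ of every informed improving rule in every state (theorem 7).

Sections 1 and 2 set up the model and section 3 gives two examples. Section 4 characterizes improving rules and section 5 compares them. Section 6 treats large games. Section 7 discusses the assumptions and the related literature.

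## 1. The Matching and Sampling Scenario

There are $N$ agents of type A and $N$ of type B. Their action sets are $S_A=\{1,\dots,n\}$ and $S_B=\{1,\dots,m\}$, with $n,m\ge2$. The payoff matrix of type A is $U=(u_{iq})$, with rows $u_i$. The payoffs of type B play no role, and we call $U$ the game. "Almost every" refers to Lebesgue measure. We write $\mathbb N=\{0,1,\dots\}$ and $|z|=\sum_q z_q$ for a vector $z$.

A *state* assigns an action to each agent. Let $z\in\mathbb N^m$ count the type B agents using each action, so that $|z|=N$. Put $y=z/N$ and $\pi_i=u_i\cdot y$. The two populations are matched by a uniformly random bijection.

Fix integers $2\le k\le s$. For each $N\ge s$ we are given a *sampling procedure*. This is a random list $(a_1,\dots,a_k)$ of distinct type A agents, independent of the matching, whose distribution does not depend on the state. The individual occupies position $a_1$ and samples the others. We assume that $a_1$ is uniformly distributed and that the list is exchangeable. For $k=2$ these are Schlag's uniform prior and symmetric sampling assumptions.

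The individual observes the actions $I=(i_1,\dots,i_k)$ of these agents. She also observes a list $Q=(q_1,\dots,q_s)$ of type B actions: those of the $k$ matched opponents, followed by those of $s-k$ further agents drawn uniformly without replacement. Thus $Q$ lists the actions of $s$ distinct, uniformly drawn type B agents and is independent of $I$. From $I$, $Q$ and $U$ she can compute all payoffs in her sample.

The game is *nondegenerate* if no $y\in\Delta S_B$ has more pure best replies than the size of its support. Almost every game is nondegenerate (see von Stengel [2002]). A nonempty set $T\subseteq S_A$ is *compatible* if there is a $y\in\Delta S_B$ to which all actions in $T$ are best replies. The game is *$k$-neighborly* if all nonempty sets of at most $k$ actions are compatible.

## 2. Updating Rules

An *updating rule* is a map $F:S_A^k\times S_B^s\to\Delta S_A$. It may depend on the game in any way, but it may not depend on $N$. As in Schlag's model, it is evaluated with the actions of type B held fixed. Its *expected improvement* in a state is

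$$EIP(F)=E\Big[\sum_l F(I,Q)_l\,\pi_l-\pi_{i_1}\Big].$$

The rule is *improving* if $EIP(F)\ge0$ for all $N\ge s$ and all states, in the given game $U$. It is *best* if it is improving and no improving rule has a larger expected improvement in any state. It is *imitating* if $F(I,Q)$ is always supported on $\{i_1,\dots,i_k\}$.

For the rest of this section let $k=2$. Put $w_{ij}=P(I=(i,j))$, so that $w_{ij}=w_{ji}$. Let $\alpha\in\mathbb N^m$ count the actions in $Q$. For $i\ne j$ define the *net switching probability* $h_{ij}(\alpha)$ as the average of

$$F((i,j),Q)_j-F((j,i),Q)_i$$

over all lists $Q$ with counts $\alpha$. Any function $h$ with values in $[-1,1]$ can occur: switch from $i$ to $j$ with probability $[h]^+$, and from $j$ to $i$ with probability $[-h]^+$.

If the rule imitates on all samples that occur in a state, then

$$EIP(F)=\sum_{i<j}w_{ij}\,E[h_{ij}(\alpha)]\,(\pi_j-\pi_i).\tag{1}$$

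Since $\alpha$ is hypergeometric,

$$E[h(\alpha)]=\frac{H(z)}{\binom Ns},\qquad\text{where }H(z)=\sum_{|\alpha|=s}h(\alpha)\prod_q\binom{z_q}{\alpha_q}.\tag{2}$$

When a pair $i\neq j$ is fixed we write $d=u_j-u_i$. We call $h$ *consistent* with $d$ if $(d\cdot z)H(z)\ge0$ for all $z\in\mathbb N^m$ with $|z|\ge s$. By (1), an imitating rule whose net switching probabilities are all consistent is improving.

The rule is *proportional on* $\{i,j\}$ if $h_{ij}(\alpha)=\sigma_{ij}\,d\cdot\alpha/s$ for a constant $\sigma_{ij}\ge0$. Here $d\cdot\alpha/s$ is the average advantage of $j$ over $i$ against the observed opponents. Samples in which all opponents use the same action show that

$$\sigma_{ij}\le\sigma^*_{ij}:=1/\|u_j-u_i\|_\infty .$$

A *proportional rule* is an imitating rule that is proportional on every pair. By (1) it satisfies

$$EIP(F)=\sum_{i<j}w_{ij}\,\sigma_{ij}\,(\pi_j-\pi_i)^2.\tag{3}$$

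For payoffs in $[0,1]$, Schlag's proportional imitation rule $F^{PI}$ adopts the sampled action with probability $[u_{i_2q_2}-u_{i_1q_1}]^+$. It uses no knowledge of the game. Exchanging $q_1$ and $q_2$ shows that it is proportional with all $\sigma_{ij}=1$.

## 3. Examples

In both examples $k=s=2$.

### 3.1 Switching to a Compromise

Let $u_1=(1,0)$, $u_2=(0,1)$ and $u_3=(2/3,2/3)$. Each action is a best reply to some $y$, but $\{1,2\}$ is not compatible. Consider the rule that switches to action 3 if $\{i_1,i_2\}=\{1,2\}$ and otherwise does not switch. Its expected improvement is $w_{12}(2\pi_3-\pi_1-\pi_2)=w_{12}/3$. So knowledge of the game can make it safe to adopt an action that nobody uses.

### 3.2 Rational and Irrational Payoffs

Take the game in Schlag's table I, with rows $(R,0)$ and $(2,1)$ and $R>3$. Their difference is $d=(R-2,-1)$. An informed individual might weight the opponents' actions by a positive vector $\ell$ and use the net switching probability $(\ell_qd_r+\ell_rd_q)/2$ after seeing $q$ and $r$. With independent draws its mean would be $(\ell\cdot y)(d\cdot y)$, which always has the right sign. In a finite population the mean is

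$$\frac1{N-1}\Big[(\ell\cdot y)(d\cdot z)-\sum_q\ell_qd_qy_q\Big].$$

If $R$ is irrational, then $d\cdot z$ takes arbitrarily small values of both signs. Unless $\ell_1=\ell_2$, the second term then causes a loss in some state.

If $R=4$, then $d\cdot z$ is an integer and there is some slack. The weights $\ell=(1/2,1)$ give $h(2,0)=1$, $h(1,1)=3/4$, $h(0,2)=-1$, and

$$4H(z)=(d\cdot z)(z_1+2z_2-1)+z_2 .$$

This is nonnegative when $d\cdot z\ge1$ and at most $1-N$ when $d\cdot z\le-1$. The rule is therefore improving without being proportional. Theorem 4 below must exclude some games.

## 4. Improving Rules

We first determine when an informed individual may adopt an unobserved action.

**THEOREM 1:** *Let $U$ be nondegenerate and $2\le k\le s$.*

*i) If $T=\{i_1,\dots,i_k\}$ is compatible, then $F(I,Q)$ is supported on $T$ for every improving rule $F$ and every $Q$.*

*ii) There is an improving rule that gives positive probability to every action whenever $\{i_1,\dots,i_k\}$ is not compatible.*

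*In particular, all improving rules are imitating if and only if $U$ is $k$-neighborly.*

The idea of part i) is that a finite sample never rules out a state in which the observed actions are precisely the best replies. In such a state she has nothing to gain that could pay for a mistake.

PROOF:

i) We first find a $y^*\in\Delta S_B$ with full support whose set of best replies is exactly $T$. Adding a constant, assume that all payoffs are positive, and consider the polytope $\{x\in\mathbb R^m:x\ge0,\ Ux\le\mathbf 1\}$. By nondegeneracy at most $m$ of its defining inequalities bind at any point. So at each vertex exactly $m$ bind, and they are linearly independent. The face on which the inequalities of $T$ bind is nonempty and hence contains a vertex. Move slightly away from this vertex so that the inequalities of $T$ remain binding and all others are strict. Normalizing gives $y^*$.

Choose counts $z$ with $N\to\infty$ and $z/N\to y^*$. Assign to the type A agents independent, uniformly distributed actions from $T$, and average the inequality $EIP(F)\ge0$ over these states. Under this average $I$ is uniform on $T^k$. In the limit we obtain

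$$\sum_{I\in T^k}\sum_Q\Big(\prod_{t=1}^s y^*_{q_t}\Big)\sum_lF(I,Q)_l\,\Big(u_l\cdot y^*-\max_iu_i\cdot y^*\Big)\ge0 .$$

The last bracket is zero for $l\in T$ and negative otherwise, and every product is positive. Hence $F(I,Q)_l=0$ for $l\notin T$.

ii) Let $B$ be the event that the set of actions in $I$ is not compatible, and let $p$ be the empirical distribution of $I$. On $B$ the mixed strategy $p$ is not a best reply to any $y$. By the minimax theorem it is strictly dominated by some $p'$ (Pearce [1984, lemma 3]). We may choose $p'$ with full support and as a function of $p$ alone.

Let $F^0$ play $p'$ on $B$ and keep $i_1$ otherwise. By exchangeability, the conditional distribution of $i_1$ given $p$ is $p$. There are finitely many $p$, so for some $\gamma>0$ and in all states

$$EIP(F^0)\ge\gamma\,P(B).\tag{4}$$

Thus $F^0$ is improving. ∎

We turn to the form of imitation when $k=2$. The polynomials $\prod_q\binom{z_q}{\alpha_q}$ with $|\alpha|\le r$ form a basis of the polynomials of degree at most $r$. At $z\in\mathbb N^m$ such a basis element vanishes unless $\alpha\le z$, and it equals one at $z=\alpha$. With $Z_r=\{z\in\mathbb N^m:|z|\le r\}$, this triangularity gives two facts.

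(P1) Every function on $Z_r$ extends uniquely to a polynomial of degree at most $r$.

(P2) The polynomials $H$ in (2) are exactly those of degree at most $s$ that vanish on $Z_{s-1}$. Moreover $h(\alpha)=H(\alpha)$ for $|\alpha|=s$.

In particular, $h(\alpha)=d\cdot\alpha/s$ corresponds to

$$H_0(z)=\frac{d\cdot z}{s!}\prod_{t=1}^{s-1}(|z|-t).$$

For $r\ge0$, call $d\in\mathbb R^m$ *$r$-approximable* if the following holds. For every $y\in\Delta S_B$ with full support and $d\cdot y=0$, and for either sign, there is a sequence $z^\nu\in\mathbb N^m$ such that $d\cdot z^\nu$ is nonzero with that sign and

$$|z^\nu|\to\infty,\qquad z^\nu/|z^\nu|\to y,\qquad |z^\nu|^r\,(d\cdot z^\nu)\to0 .$$

**LEMMA 2:** *Let $d$ be $(s-2)$-approximable, with coordinates that take both signs and are linearly independent over $\mathbb Q$. Then every $h$ consistent with $d$ has the form $h(\alpha)=\sigma\,d\cdot\alpha/s$ with $\sigma\ge0$.*

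As in Schlag's proof, we approach a tie from both sides through growing populations. He keeps the leading term in $N$ and then varies the game. With only one game available, we need every term.

PROOF:

Let $L=\{z\in\mathbb R^m:d\cdot z=0\}$. We claim that $H$ vanishes on $L$.

Suppose not. Since $H(0)=0$, the restriction of $H$ to $L$ has degree $e\ge1$. Let $\Phi$ be its homogeneous part of degree $e$. The strictly positive vectors form a nonempty open cone in $L$, so $\Phi(y)\ne0$ for some $y\in L\cap\Delta S_B$ with full support.

Choose $z^\nu$ as in the definition, with $d\cdot z^\nu$ of sign opposite to $\Phi(y)$. Write $N=|z^\nu|$ and let $\tilde z^\nu$ be the orthogonal projection of $z^\nu$ onto $L$. As $H$ has degree at most $s$,

$$H(z^\nu)-H(\tilde z^\nu)=O\big(N^{s-1}\,|d\cdot z^\nu|\big)=o(N).$$

Also $\tilde z^\nu/N\to y$, so $H(\tilde z^\nu)/N^e\to\Phi(y)$. Because $e\ge1$, it follows that $H(z^\nu)/N^e\to\Phi(y)$. Then $(d\cdot z^\nu)H(z^\nu)<0$ for large $\nu$, contradicting consistency.

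Hence $H=(d\cdot z)\,G$ with $G$ of degree at most $s-1$. Now $H$ vanishes on $Z_{s-1}$, and $d\cdot z\ne0$ for every nonzero integer vector $z$. So $G$ vanishes on $Z_{s-1}\setminus\{0\}$. By (P1) such polynomials $G$ form a one-dimensional space, and therefore $H=\sigma H_0$. Consistency gives $\sigma\ge0$. ∎

**LEMMA 3:** *Almost every $d\in\mathbb R^m$ has the following properties.*

*i) It is $(m-1)$-approximable.*

*ii) There is a $c>0$ such that $|d\cdot z|\ge c\,\|z\|_1^{-m}$ for all nonzero $z\in\mathbb Z^m$.*

Both parts follow from known results in metric number theory. For part i) we use the following special case of Kleinbock, Shi and Weiss [2017, (1.4) and theorem 1.1]. For almost every $\xi\in\mathbb R^{m-1}$, the lattices

$$\Lambda_t=\big\{\big(e^t(z_1+\xi\cdot z'),\ e^{-t/(m-1)}z'\big):(z_1,z')\in\mathbb Z\times\mathbb Z^{m-1}\big\},\qquad t\ge0,$$

equidistribute in the space of unimodular lattices with respect to its invariant probability measure. In particular they visit every nonempty open set at arbitrarily large times.

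PROOF:

i) Write $d=(d_1,d')$ and $y=(y_1,y')$. For almost every $d$ the cited result applies to $\xi=d'/d_1$. Fix a sign. The lattices that meet the open set

$$\{(a,b):0<\pm d_1a<1/\nu,\ \|b-y'\|_\infty<1/\nu\}$$

form a nonempty open set. So at some time $t_\nu\ge\nu$ an integer vector $z^\nu$ gives a point of $\Lambda_{t_\nu}$ in the displayed set.

Then $0<\pm d\cdot z^\nu<e^{-t_\nu}/\nu$. Since $y_1=-\xi\cdot y'$, we also have $z^\nu=e^{t_\nu/(m-1)}(y+o(1))$. Thus $z^\nu$ is eventually positive, $z^\nu/|z^\nu|\to y$, and $|z^\nu|^{m-1}(d\cdot z^\nu)\to0$.

ii) Within a fixed ball, the set of $d$ with $|d\cdot z|<\|z\|_1^{-m}$ has measure $O(\|z\|_1^{-m-1})$. This is summable over nonzero $z\in\mathbb Z^m$. By the Borel–Cantelli lemma almost every $d$ lies in only finitely many of these sets. Almost every $d$ also has $d\cdot z\ne0$ for all such $z$, and the claim follows. ∎

From now on, "almost every $U$" can be taken to mean that $U$ is nondegenerate and that each difference of two distinct rows has the properties in lemma 3. The next theorem is our main result.

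**THEOREM 4:** *Let $k=2$ and $2\le s\le m+1$. For almost every $U$, each improving rule is proportional on each compatible pair of actions. If such a $U$ is 2-neighborly, then a rule is improving if and only if it is imitating and, for all $i\ne j$,*

$$h_{ij}(\alpha)=\sigma_{ij}\,(u_j-u_i)\cdot\alpha/s\qquad\text{with }0\le\sigma_{ij}\le\sigma^*_{ij}.$$

PROOF:

Let $F$ be improving and let $\{i,j\}$ be compatible, with $i\ne j$. The coordinates of $d$ are linearly independent over $\mathbb Q$ by lemma 3 ii). They take both signs, because none is zero and $d\cdot y=0$ for some $y\in\Delta S_B$.

For any $z$ with $|z|\ge s$ there is a state with counts $z$ in which type A uses only $i$ and $j$ and in which $w_{ij}>0$. Indeed, take a pair $(a_1,a_2)$ of positive probability, give $j$ to $a_2$, and give $i$ to all other type A agents. By theorem 1 i), $F$ imitates on all samples that occur in this state. So (1) applies and shows that $h_{ij}$ is consistent with $d$.

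Since $s-2\le m-1$, lemmas 2 and 3 show that $F$ is proportional on $\{i,j\}$. In a 2-neighborly game this holds for all pairs, and $F$ is imitating by theorem 1. The converse follows from (3). ∎

## 5. Maximal Improvement

Schlag's uninformed individual always has a best rule. An informed individual need not have one.

**THEOREM 5:** *Let $k=2$ and $2\le s\le m+1$. For almost every $U$, a best rule exists if and only if $U$ is 2-neighborly or has a strictly dominant action. In the 2-neighborly case the best rules are the proportional rules with $\sigma_{ij}=\sigma^*_{ij}$ for all $i\ne j$, and their expected improvement*

$$\sum_{i<j}w_{ij}\,\frac{(\pi_j-\pi_i)^2}{\|u_j-u_i\|_\infty}$$

*does not depend on $s$.*

In a neighborly game, then, seeing $m+1$ opponents is worth exactly as much as seeing two. In other games an incompatible sample yields a guaranteed surplus. She can stake this surplus on any action, and different states favor different bets.

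PROOF:

In a 2-neighborly game the claims follow from theorem 4 and (3). If an action is strictly dominant, then always playing it is best.

Now suppose that $\{i,j\}$ is not compatible, where possibly $i=j$, and that $F$ is best. By (4), $EIP(F)\ge\gamma P(B)$ in every state. For an action $l$, let $F^l$ agree with $F$ except that on $B$ it plays $l$ with probability $\eta$ and follows $F$ with probability $1-\eta$. Then

$$EIP(F^l)=EIP(F)+\eta\,E\Big[1_B\Big(\pi_l-\sum_{l'}F(I,Q)_{l'}\pi_{l'}\Big)\Big].$$

For $0<\eta\le\gamma/(\max u_{iq}-\min u_{iq})$ the rule $F^l$ is improving. Since $F$ is best, the last expectation is nonpositive for every $l$ and every state. Taking for $l$ a best reply in the given state, we see that on $B$ the rule $F$ almost surely plays best replies.

Fix a list $Q$ and an action $l_0$ in the support of $F((i,j),Q)$. Whenever all $z_q\ge s$, there is a state with counts $z$ in which the observation $((i,j),Q)$ has positive probability. So $l_0$ is a best reply to $z/|z|$ for all such $z$, and by continuity to every $y$. By nondegeneracy it is the only best reply to each pure action. Hence it is strictly dominant. ∎

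Further observations do help once there are enough of them. By (1), no imitating rule can gain more than $\sum_{i<j}w_{ij}|\pi_j-\pi_i|$. This is the gain from "imitate if better" when expected payoffs are observed.

**THEOREM 6:** *Let $k=2$. For almost every $U$ the following hold.*

*i) If $s\ge m+2$ and $\{i,j\}$ is a compatible pair with $i\ne j$, then there is an improving imitating rule that is not proportional on $\{i,j\}$ and that strictly outperforms every proportional rule in some state.*

*ii) For every $\varepsilon>0$ and all sufficiently large $s$, there is an improving imitating rule with $EIP\ge\sum_{i<j}w_{ij}|\pi_j-\pi_i|-\varepsilon$ in every state.*

Both rules are allowed to be biased at ties. We make the bias so small that, by lemma 3 ii), no finite population comes close enough to a tie to be harmed.

PROOF:

i) By (P1) there is a polynomial $G$ of degree at most $s-1$ with $G(z)=-|z|/(d\cdot z)$ on $Z_{s-1}\setminus\{0\}$. Then

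$$H_1(z)=|z|+(d\cdot z)\,G(z)$$

vanishes on $Z_{s-1}$, so it has the form (2). Let $q^*$ maximize $|d_q|$. It is unique by linear independence over $\mathbb Q$. Let $\alpha^*$ be the sample consisting of $s$ copies of $q^*$. Subtracting a multiple of $H_0$, which changes only $G$, we arrange that $H_1(\alpha^*)=0$. The polynomial $H_1$ is not zero, since it equals $|z|$ on the hyperplane $d\cdot z=0$, which contains a positive vector.

Let $z\in\mathbb N^m$ with $N=|z|\ge s$. Lemma 3 ii) and $s\ge m+2$ give

$$N\le c^{-1}|d\cdot z|\,N^{m+1}\le c^{-1}|d\cdot z|\,N^{s-1}.$$

Hence $|H_1(z)|\le C|d\cdot z|N^{s-1}\le C'|H_0(z)|$, with constants independent of $z$. For small $\eta>0$ both polynomials $\sigma^*_{ij}H_0\pm\eta H_1$ therefore define consistent functions $h$. These take values in $[-1,1]$ for small $\eta$, because $H_1(\alpha^*)=0$ and $\sigma^*_{ij}|H_0(\alpha)|<1$ for every other sample $\alpha$. Using either function for the pair $\{i,j\}$, and never switching otherwise, gives an improving rule.

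By (P2) there is a sample $\alpha$ with $H_1(\alpha)\ne0$. Take a state with $N=s$ and $z=\alpha$ in which type A uses only $i$ and $j$ and $w_{ij}>0$. In this state one of the two rules gains strictly more than $w_{ij}\sigma^*_{ij}(\pi_j-\pi_i)^2$. By (3) it has the required properties.

ii) Fix a pair $i\neq j$ and put $\eta=\varepsilon/3$. On the interval $|t|\le\|d\|_\infty$, approximate $1/(|t|+\eta)$ uniformly by polynomials $g$ in the algebra $\mathbb R+t^{2m+2}\mathbb R[t]$, using the Stone–Weierstrass theorem. A close enough approximation satisfies

$$g(t)>0,\qquad|t\,g(t)|<1,\qquad t^2g(t)>|t|-2\eta .$$

Write $t\,g(t)=\sum_rc_rt^r$. Only $r=1$ and exponents $r\ge2m+3$ occur.

For counts $z$ with $N=|z|\ge r$, let $V_r(z)$ be the mean of $d_{q_1}\cdots d_{q_r}$ over $r$ draws without replacement. Put $t=d\cdot z/N$, so that $V_1=t$. By inclusion–exclusion, $N(N-1)\cdots(N-r+1)\,V_r$ is a fixed linear combination of the products

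$$\prod_{J}\Big(\sum_qz_q\,d_q^{\#J}\Big),$$

one for each partition of $\{1,\dots,r\}$ into blocks $J$. The partition into singletons has coefficient one and contributes $(Nt)^r$. Any other partition with a singleton contributes $O(|t|N^{r-1})$. A partition without singletons contributes $O(N^{r/2})$. Thus

$$V_r(z)=t^r+O(|t|/N)+O(N^{-r/2}).$$

Lemma 3 ii) gives $|t|\ge cN^{-m-1}$, so for $r\ge2m+3$ both error terms are $O(|t|N^{-1/2})$. Consequently, uniformly in $z$,

$$V(z):=\sum_rc_rV_r(z)=t\,\big(g(t)+O(N^{-1/2})\big).$$

For large $s$ and all $N\ge s$, it follows that $V$ has the sign of $t$, that $|V|\le1$, and that $tV\ge|t|-\varepsilon$.

Set $h_{ij}(\alpha)=V(\alpha)$. A uniform subsample of a uniform sample is a uniform sample, so $E[h_{ij}(\alpha)]=V(z)$. Doing this for all pairs and applying (1) proves the claim. ∎

## 6. Large Games

We can now put a value on knowing the game. In the next theorem the game is drawn once and shown to the individual, who then designs her rule.

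**THEOREM 7:** *Let the payoffs $u_{iq}$ be drawn independently from a distribution that has a density and support $[0,1]$, and let $\varepsilon>0$. There are constants $c,C>0$, depending only on this distribution and on $\varepsilon$, with the following property. If $2\le k\le n$ and $m\ge Ck\log(en/k)$, then with probability at least $1-3e^{-cm}$:*

*i) for every $s\ge k$, all improving rules are imitating;*

*ii) if $k=2$ and $s\le m+1$, then every improving rule $F$ is proportional and satisfies $EIP(F)\le(1+\varepsilon)\,EIP(F^{PI})$ in every state.*

In large square games, part i) covers samples whose size is a fixed small fraction of the number of actions. Neighborliness fails only if a mixed strategy with small support is dominated. We exclude this with the net and block decomposition arguments of compressed sensing (Candès, Romberg and Tao [2006], Baraniuk et al. [2008]).

PROOF:

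Let $X_{iq}=u_{iq}-Eu_{iq}$, with variance $v\in(0,1/4]$, and put $b=v^{3/2}/8$. For $x\in\mathbb R^n$ define

$$\psi(x)=\frac1m\sum_q\Big[\sum_ix_iX_{iq}\Big]^+ .$$

This function is positively homogeneous and subadditive.

For a Euclidean unit vector $x$, the variable $Y=\sum_ix_iX_{i1}$ has $EY=0$, $EY^2=v$ and $EY^4\le v+3v^2\le1$. Hölder's inequality gives $E|Y|\ge v^{3/2}$, and so $4b\le EY^+\le1/4$. By Hoeffding's lemma $Y$ is sub-Gaussian with an absolute constant, and hence so is $Y^+-EY^+$. It follows that

$$P\big(\psi(x)\notin[3b,1]\big)\le2e^{-c_1m},$$

where $c_1>0$ depends only on $b$.

Fix an integer $\lambda>4/b^2$ and let $K=\min\{n,(\lambda+1)k\}$. For each set of $K$ coordinates choose a $b$-net of the corresponding unit sphere with at most $(3/b)^K$ points. Together these nets have at most $(3en/(bK))^K$ points. For large $C$, with probability at least $1-2e^{-c_1m/2}$, we have $3b\le\psi\le1$ at all of them.

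Assume this event. The maximum $M$ of $\psi$ on any of these spheres satisfies $M\le1+bM$, so $M\le2$. The minimum is then at least $3b-2b$. Thus

$$b\|x\|_2\le\psi(x)\le2\|x\|_2\quad\text{whenever $x$ has at most $K$ nonzero coordinates.}\tag{5}$$

Suppose that some set $T$ of at most $k$ actions is not compatible. The uniform distribution $p$ on $T$ is then strictly dominated by some $p'$. The vector $x=p-p'$ is nonzero, its coordinates sum to zero, and $\psi(x)=0$. Since $x\le0$ outside $T$,

$$\|x_{T^c}\|_1=\sum_{i\in T}x_i\le\sqrt k\,\|x_T\|_2 .$$

In particular $x_T\ne0$. Order $T^c$ by decreasing $|x_i|$ and cut it into consecutive blocks $J_1,J_2,\dots$ of size $\lambda k$, the last one possibly shorter. Let $x^0$ be the restriction of $x$ to $T\cup J_1$. Each entry of a block is bounded in absolute value by the average absolute value in the preceding block, so

$$\sum_{r\ge2}\|x_{J_r}\|_2\le\frac{\|x_{T^c}\|_1}{\sqrt{\lambda k}}\le\frac{\|x^0\|_2}{\sqrt\lambda}.$$

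By (5),

$$b\|x^0\|_2\le\psi(x^0)\le\psi(x)+\sum_{r\ge2}\psi(-x_{J_r})\le\frac2{\sqrt\lambda}\|x^0\|_2<b\|x^0\|_2 ,$$

a contradiction. So $U$ is $k$-neighborly. It is almost surely nondegenerate, and i) follows from theorem 1.

Because the support is $[0,1]$, we have $\theta:=P\big(u_{21}-u_{11}<1/(1+\varepsilon)\big)<1$. Therefore

$$\max_q\,(u_{jq}-u_{iq})\ge\frac1{1+\varepsilon}\qquad\text{for all }i\ne j,\tag{6}$$

except with probability $n^2\theta^m$. This is at most $\theta^{m/2}$ for large $C$, since $k\log(en/k)\ge\log n$. By (6), all $\sigma^*_{ij}\le1+\varepsilon$. Theorem 4 applies almost surely because $U$ has a density. Comparing rates in (3) proves ii). ∎

The same comparison holds for the population. Suppose that all type A agents use a best rule and sample one other agent uniformly. If $x_i$ is the share using action $i$, then $w_{ij}=Nx_ix_j/(N-1)$ for $i\neq j$, and the expected share in the next round is

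$$x_i+\frac N{N-1}\,x_i\sum_{j\neq i}\sigma^*_{ij}\,x_j\,(\pi_i-\pi_j).$$

With all rates equal to one this is Schlag's replicator equation (16). In the situation of theorem 7 ii), the rates chosen by fully informed agents all lie in $[1,1+\varepsilon]$.

## 7. Discussion

We first review the assumptions and then turn to the literature.

The individual does not know the population size. This matters, since an individual who knew that $N=s$ would observe $y$ and could play a best reply. In a neighborly game it is her uncertainty about the opposing population, rather than about the payoffs, that forces her to imitate.

Proportionality rests on the exact improving criterion and on matching without replacement, both taken from Schlag's model. The losses used in lemma 2 can be very small. In an infinite population with independent draws, theorem 1 holds with the same proof, but theorem 4 fails, as section 3.2 shows.

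Even there the value of knowing a large game is limited. Let $k=2$, let the game be nondegenerate and 2-neighborly, and let $\varphi(y)$ be the mean of $h_{ij}$ under an improving rule. Suppose $\delta=d\cdot y>0$, and put $\beta=\max_q(-d_q)$. Mixing $y$ with the maximizing action, the latter with weight $\mu=\delta/(\delta+\beta)$, produces a tie. By continuity $\varphi\le0$ there. Hence

$$(1-\mu)^s\varphi(y)\le1-(1-\mu)^s,$$

which gives

$$\varphi(y)\le\min\{1,(1+\delta/\beta)^s-1\}\le\frac{s\delta}{\beta\ln2}.$$

For payoffs in $[0,1]$ satisfying (6), an informed rule therefore gains at most $(1+\varepsilon)s/\ln2$ times as much as $F^{PI}$, regardless of the size of the game.

Theorems 1 and 7 i) allow several sampled agents of the individual's own type. The results on proportionality are proved only for Schlag's case of one. For $s\ge m+2$ we have exhibited further improving rules but have not classified them.

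The closest work is Schlag [1994] and its published version for multi-armed bandits, Schlag [1998]. From them we take the improving criterion, the decomposition (1) into pairs of actions, and the idea of testing a rule near ties. Schlag [1999] and Hofbauer and Schlag [2000] enlarge the sample of agents of the same type. Morales [2002], Börgers, Morales and Sarin [2004] and Oyarzun and Ruf [2009] characterize rules under related performance criteria. Ania [2000] shows that no nontrivial rule is improving in all games played within a single population. Each of these characterizations requires a rule to perform well across a class of environments. We know of no earlier characterization for a single known game.

Informed agents are usually assumed to play best replies, either to the population state as in Kandori, Mailath and Rob [1993], or to a sample as in Oyama, Sandholm and Tercieux [2015]. Theorem 1 extends Schlag's example on the latter rule. In a nondegenerate $k$-neighborly game, no rule that ever adopts an unobserved action is improving, however many opponents are sampled.

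Our neighborliness condition is a one-sided version of the neighborliness of polytopes, whose prevalence in high dimensions is studied by Donoho and Tanner [2009]. Alon, Rudov and Yariv [2021] study dominated actions in random games. The study of directions of good integer approximations, on which lemma 3 i) draws, is due to Athreya, Ghosh and Tseng [2015] and Kleinbock, Shi and Weiss [2017].
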